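# Optimal Subtree Raising in Decision Trees: Tight Algorithms and a Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Harviainen, Sommer, Sorge, and Szeider (ICML 2025) showed that a decision tree can be pruned optimally by subtree raising in $D^{2d}\cdot|I|^{O(1)}$ time, where $d$ is the number of features, $D$ the domain size, and $|I|$ the input size. We strengthen this result in two ways. First, we lower the base $D^2$ to $\lfloor (D+1)^2/4\rfloor$ and prove that, under the Strong Exponential Time Hypothesis, this base is optimal for every $D\ge 2$. Second, we remove the dependence on $D$ when the pruned tree has few inner nodes and few errors. For $\ell$ inner nodes and $t$ errors, our algorithm takes $(12d)^\ell\binom{\ell+t}{\ell}\cdot|I|^{O(1)}$ time. This answers their open question of whether raising is fixed-parameter tractable for $d+\ell+t$. It also yields a $(1+\varepsilon)$-approximation of the number of errors in $O(d/\varepsilon)^\ell\cdot|I|^{O(1)}$ time. With three new W[1]-hardness results, we obtain the parameterized complexity of raising for every combination of the parameters in their classification.

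## 1 Introduction

Heuristics for learning decision trees usually grow a large tree and then prune it. Pruning counters overfitting and makes the model easier to read. It may also introduce errors on the training data, so it is natural to ask for the best tradeoff between size and errors.

Harviainen et al. (2025a) studied this question for subtree raising, a pruning operation of C4.5 (Quinlan, 1993). They proved that optimal raising is NP-hard, gave a dynamic program for data with few features and small domains, and classified most small combinations of natural parameters. To our knowledge, theirs are the best results on the problem. They leave open whether the base of their running time can be lowered, and whether a large domain is an obstacle when we look for a small and accurate tree. We answer both questions and settle all remaining cases of their classification.

**Problem statement.** A *raising operation* picks an inner node $v$ and a child $u$ of $v$, and puts the subtree of $u$ in place of the subtree of $v$. The input of DTRais$_=$ consists of a set $E$ of $n$ labeled examples, a decision tree $T$ with $s$ inner nodes, and integers $k$ and $t$. The task is to decide whether raising operations can remove exactly $k$ inner nodes and leave a tree with at most $t$ errors. In DTRais$_\ge$, at least $k$ inner nodes have to be removed. As in the original definition, $T$ is *reasonable*: each leaf receives an example and carries a majority label of the examples it receives.

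We write $\ell=s-k$. The other parameters are the number $d$ of features, the largest number $d_T\le d$ of distinct features on a root-to-leaf path of $T$, the largest number $D$ of values in a feature, and the largest number $\delta_{\max}$ of features in which two examples with different labels differ.

| Setting | Harviainen et al. (2025a) | This paper |
|---|---|---|
| Base of the exponential in $d_T$ | $D^2$ | $\lfloor (D+1)^2/4\rfloor$, optimal under SETH (Thms. 3.1, 4.1) |
| $d_T+\ell+t$, both problems | open, even for $d+\ell+t$ | FPT (Thm. 3.2) |
| $d_T+\ell$, minimizing errors | W[1]-hard | FPT approximation scheme (Thm. 3.4) |
| $\ell+t+D+\delta_{\max}$, DTRais$_=$ | open | W[1]-hard (Thm. 4.2) |
| $\ell+t+\delta_{\max}$, DTRais$_\ge$ | open | W[1]-hard (Thm. 4.4) |
| $k+d+t$, DTRais$_\ge$ | open | W[1]-hard (Thm. 4.6) |

*Table 1. Earlier and new results. FPT stands for fixed-parameter tractable.*

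**Algorithmic results.** The main algorithm of Harviainen et al. (2025a) takes $D^{2d_T}\cdot|I|^{O(1)}$ time. A sharper count of its states lowers the base to
$$\beta(D):=\lfloor (D+1)^2/4\rfloor .$$
For binary features, for example, $4^{d_T}$ becomes $2^{d_T}$. We prove a matching lower bound for every $D$, so a faster algorithm has to use further parameters.

Our main algorithm does so. It solves both problems in $O\big((12d_T)^\ell\binom{\ell+t}{\ell}ns^2\big)$ time and polynomial space, for arbitrary domains. Comparable results are known for learning a tree (Ordyniak & Szeider, 2021; Kobourov et al., 2023) and for adjusting its thresholds (Harviainen et al., 2025b). From these works we take the idea of guessing the shape, the features, and the distribution of errors of a solution. They then find the thresholds by binary search. That step does not carry over to raising, because the choice of a node of $T$ also determines which nodes remain available below it.

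We show instead that, along a path of $T$, one partial solution dominates all others that realize the same part of the guess. This is akin to the max-closed constraints of Jeavons and Cooper (1995). We combine it with a recursion over heavy paths (Sleator & Tarjan, 1983) that repeats work only at light children, as Kumabe et al. (2018) do for tree knapsack problems.

**Hardness results.** The remaining open combinations turn out to be W[1]-hard, which completes the classification (Theorem 4.7). In particular, both problems are W[1]-hard for $\ell$ when $t=0$ and $\delta_{\max}$ is constant. Learning a tree of size $\ell$ from scratch is FPT for $\ell+\delta_{\max}+t$ (Eiben et al., 2023; Gahlawat & Zehavi, 2024). For these parameters, pruning is therefore harder than learning.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $[0,m]=[m]\cup\{0\}$. Logarithms have base 2. Examples are points of $\mathbb R^d$ labeled blue or red. Following Harviainen et al. (2025a), we allow several copies of an example. In our reductions, copies always have the same label.

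An inner node $v$ of a decision tree, also called a *cut*, has a feature $\mathrm{feat}(v)$ and a threshold $\mathrm{thr}(v)$. It sends a point $e$ to its left child if $e[\mathrm{feat}(v)]\le\mathrm{thr}(v)$ and to its right child otherwise. For a child $u$ of $v$, let $H(u)\subseteq\mathbb R^d$ be the halfspace that $v$ sends to $u$. An *error* is an example whose label differs from that of the leaf it reaches. The subtree of $T$ rooted at $v$ is $T_v$. We assume $s\ge1$ and $0\le k\le s$. In a reasonable tree, $d_T\le s<n$.

*Raisings.* A *raising* of $T_v$ is a tree obtained from $T_v$ by zero or more raising operations. A leaf is its own only raising. If $v$ has children $u$ and $w$, then a raising of $T_v$ is

- a raising of $T_u$, or
- a raising of $T_w$, or
- the cut $v$ with a raising of $T_u$ in place of $T_u$ and a raising of $T_w$ in place of $T_w$.

Thus DTRais$_=$ asks for a raising of $T$ with exactly $\ell$ cuts and at most $t$ errors, and DTRais$_\ge$ asks for one with at most $\ell$ cuts and at most $t$ errors.

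*Reasonable trees.* Our main algorithm rests on the following consequence of reasonability.

**Lemma 2.1.** *Let $v$ and $v'$ be cuts of $T$ with the same feature, and let $w$ and $w'$ be their respective left children or their respective right children. If $v'$ lies in $T_w$, then $H(w')\subseteq H(w)$.*

*Proof.* Let $i$ be the common feature. By symmetry, assume that $w$ and $w'$ are left children. Some example $e$ reaches the right child of $v'$. It passes through $w$, so $\mathrm{thr}(v')<e[i]\le \mathrm{thr}(v)$. ∎

*Complexity assumptions.* For FPT, XP, W[1], and the Exponential Time Hypothesis (ETH), see Cygan et al. (2015). A problem is *paraNP-hard* if it is NP-hard for a constant value of the parameter. The Strong ETH (SETH) states that for every $\gamma<1$ there is a $q$ such that $q$-SAT on $N$ variables has no $O(2^{\gamma N})$-time algorithm (Impagliazzo & Paturi, 2001).

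We also use the Sparsification Lemma (Impagliazzo et al., 2001). It states that for all $q$ and $\eta>0$ there is a $C$ such that every $q$-CNF formula on $N$ variables can be rewritten, in $2^{\eta N}N^{O(1)}$ time, as a disjunction of at most $2^{\eta N}$ $q$-CNF formulas on the same variables with at most $CN$ clauses each.

## 3 Algorithms for Subtree Raising

We begin with the dynamic program of Harviainen et al. (2025a). We keep their recurrence and observe that, on a fixed path, each threshold serves either as a lower bound or as an upper bound, but never as both.

**Theorem 3.1.** *DTRais$_=$ and DTRais$_\ge$ can be solved in $O(\beta(D)^{d_T}\cdot ns^2)$ time.*

*Proof.* **Table:** For a node $v$, consider the halfspaces $H(u)$ of the non-root nodes $u$ on the path from the root to $v$. Let $\mathcal B(v)$ be the set of all intersections of such halfspaces, including the empty intersection $\mathbb R^d$. For $B\in\mathcal B(v)$ and $j\in[0,s]$, let $Q[v,B,j]$ be the least number of errors on $E\cap B$ of a raising of $T_v$ with exactly $j$ cuts, or $\infty$ if there is no such raising. The entries of the root answer both problems.

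**Recurrence:** The entries of a leaf are obtained by counting. For a cut $v$ with children $u$ and $w$, the three kinds of raisings give
$$Q[v,B,j]=\min\Big\{Q[u,B,j],\ Q[w,B,j],\ \min_{j'+j''=j-1}\big(Q[u,B\cap H(u),j']+Q[w,B\cap H(w),j'']\big)\Big\}.$$
All entries on the right belong to the table.

**Running time:** Fix a node $v$ and a feature $i$. Suppose that the path to $v$ turns right at $a$ cuts with feature $i$ and left at $b$ such cuts. For each of these cuts, pick an example that leaves the path there, and pick one more example that reaches $v$. Any two of these examples are separated by a cut with feature $i$, so $a+b+1\le D$.

In feature $i$, a box of $\mathcal B(v)$ has one of $a$ lower bounds or none, and one of $b$ upper bounds or none. This leaves $(a+1)(b+1)\le\beta(D)$ possibilities, and only one if feature $i$ does not occur on the path. Hence $|\mathcal B(v)|\le\beta(D)^{d_T}$. Each pair $(v,B)$ takes $O(nd_T+s^2)=O(ns)$ time, and there are $2s+1$ nodes. ∎

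We now turn to our main algorithm, whose running time does not depend on $D$.

**Theorem 3.2.** *DTRais$_=$ and DTRais$_\ge$ can be solved in $O\big((12d_T)^\ell\binom{\ell+t}{\ell}\cdot ns^2\big)$ time and polynomial space.*

We prove a slightly more general statement, which we also need for the approximation scheme. A *cost function* assigns a nonnegative integer $c(x,X)$ to each leaf $x$ of $T$ and each $X\subseteq E$. We require that it can be evaluated in $O(n)$ time and that $c(x,X')\le c(x,X)$ whenever $X'\subseteq X$. The *cost* of a raising is the sum of $c(x,E_x)$ over its leaves $x$, where $E_x$ is the set of examples that the raising sends to $x$.

**Lemma 3.3.** *Given a cost function and an integer $\tau\ge0$, we can find a raising of $T$ with exactly $\ell$ cuts and cost at most $\tau$, or report that none exists, in $O\big((12d_T)^\ell\binom{\ell+\tau}{\ell}\cdot ns^2\big)$ time and polynomial space.*

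The idea is to guess a template of the solution and to match it while walking down a path of $T$. For each node of the template, we remember one set of examples that would remain to be classified there. If a template node can be matched again further down the path, the new match removes at least the examples that the old one removed. We may therefore forget the old match. Subtrees that hang off the path are handled recursively, and following the larger child keeps the number of recursive calls small.

*Proof of Lemma 3.3.* **Templates:** For a cut $v$, list the distinct features on the path from the root to $v$ in order of first appearance. Let $\mathrm{idx}(v)\in[d_T]$ be the position of $\mathrm{feat}(v)$ in this list. Two cuts on a common root-to-leaf path have the same index if and only if they have the same feature.

A *template* is an ordered binary tree $P$ with $\ell$ inner nodes and $\ell+1$ leaves. Each inner node $p$ has an index $\mathrm{idx}(p)\in[d_T]$. Each leaf $p$ has an integer budget $b(p)\ge0$, and the budgets sum to $\tau$. There are $\binom{2\ell}{\ell}/(\ell+1)$ possible shapes, so the number of templates is at most
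$$\frac{4^\ell}{\ell+1}\cdot d_T^{\,\ell}\cdot\binom{\ell+\tau}{\ell}.\tag{1}$$

Fix a template $P$. For nodes $v$ of $T$ and $p$ of $P$ and a set $X\subseteq E$, call $(v,p,X)$ *feasible* if some raising $R$ of $T_v$ is isomorphic to $P_p$ as an ordered tree such that

- corresponding inner nodes have equal indices, and
- for each leaf $x$ of $R$, the value $c(x,X_x)$ is at most the budget of the corresponding leaf, where $X_x$ is the set of examples in $X$ that $R$ sends to $x$.

The desired raising exists if and only if, for some template, the triple formed by the two roots and $E$ is feasible. The definitions give the following three facts.

**(F1)** If $(v,p,X)$ is feasible and $X'\subseteq X$, then $(v,p,X')$ is feasible.

**(F2)** If $v$ is a leaf, then $(v,p,X)$ is feasible if and only if $p$ is a leaf and $c(v,X)\le b(p)$.

**(F3)** If $v$ has children $u$ and $w$, then $(v,p,X)$ is feasible if and only if one of the following holds:

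- (i) $(u,p,X)$ is feasible;
- (ii) $(w,p,X)$ is feasible;
- (iii) $p$ is an inner node, $\mathrm{idx}(p)=\mathrm{idx}(v)$, and both $(u,p_u,X\cap H(u))$ and $(w,p_w,X\cap H(w))$ are feasible.

Here $p_u$ and $p_w$ are the children of $p$ on the same side as $u$ and $w$, respectively.

**Algorithm:** At each cut of $T$, call the child with fewer leaves below it *light* and the other child *heavy*, breaking ties arbitrarily. The following procedure decides whether $(v_0,p_0,X)$ is feasible. Its table $S$ is local to the call.

```text
Test(v0, p0, X):
 1  v := v0;  S[p0] := X;  all other entries of S are undefined
 2  while v is a cut:
 3      u := light child of v;  w := heavy child of v;  S' := S
 4      for each p such that S[p] is defined:
 5          if Test(u, p, S[p]): return yes
 6          if p is inner and idx(p) = idx(v) and Test(u, p_u, S[p] ∩ H(u)):
 7              S'[p_w] := S[p] ∩ H(w)
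 8      S := S';  v := w
 9  return yes iff S[p] is defined and c(v, S[p]) ≤ b(p) for some leaf p
```

Line 7 writes to each entry at most once per iteration of the while loop, because every node of $P$ has at most one parent.

**Entries only shrink:** We claim that, within one call, the successive values of each entry $S[q]$ form a decreasing chain under inclusion. We use induction on the depth of $q$ in $P_{p_0}$. The entry $S[p_0]$ never changes.

Let $q$ have parent $p$. Suppose that line 7 writes $Y\cap H(w)$ to entry $q$ at a cut $v$, and later writes $Y'\cap H(w')$ to it at a cut $v'$. Then $Y$ and $Y'$ are an earlier and a later value of $S[p]$, so $Y'\subseteq Y$ by induction. The cut $v'$ lies in $T_w$. Both $v$ and $v'$ have index $\mathrm{idx}(p)$, so they have the same feature. Both $w$ and $w'$ are on the same side as $q$. Lemma 2.1 now gives $H(w')\subseteq H(w)$, which proves the claim.

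**Correctness:** By induction on the size of $T_{v_0}$, assume that all recursive calls answer correctly. We show that the following invariant holds whenever line 2 is reached:

> $(v_0,p_0,X)$ is feasible if and only if $(v,p,S[p])$ is feasible for some defined entry $S[p]$.

The invariant holds initially. If line 5 returns yes, then the answer is correct by case (i) of (F3). Otherwise the iteration is completed, and case (i) fails for every defined entry.

Suppose that $(v,p,S[p])$ is feasible. In case (ii), the claim gives $S'[p]\subseteq S[p]$, so $(w,p,S'[p])$ is feasible by (F1). In case (iii), line 7 is executed for $p$, and $(w,p_w,S'[p_w])$ is feasible.

Conversely, suppose that $(w,q,S'[q])$ is feasible. If line 7 did not write to entry $q$ in this iteration, then $(v,q,S[q])$ is feasible by case (ii). If it did, then $(v,p,S[p])$ is feasible by case (iii), where $p$ is the parent of $q$.

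So the invariant is preserved, and line 9 answers correctly by (F2). To output the raising, store with each entry the partial raising that produced it.

**Running time:** Let $a(v)$ be the number of light nodes on the path from the root to $v$, including $v$. A light node has at most half as many leaves below it as its parent, so $2^{a(v)}\le s+1$. Let $h(p)$ be the depth of $p$ in $P$.

The first argument of every call is the root or a light node. We claim that at most $2^{a(u)}3^{h(p)}$ calls have the form $\mathrm{Test}(u,p,\cdot)$. This holds for the root, which receives a single call.

Let $u$ be light, and let $v_0$ be its nearest proper ancestor that is light or the root. Then $a(v_0)=a(u)-1$. A call $\mathrm{Test}(u,p,\cdot)$ can only be issued by a call $\mathrm{Test}(v_0,p_0,\cdot)$ with $p$ in $P_{p_0}$, during the iteration at the parent of $u$. That iteration issues at most one such call in line 5. If $p\ne p_0$, it issues at most one more in line 6. By induction on $a(u)$, the number of calls is at most
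$$2^{a(u)-1}\Big(3^{h(p)}+2\sum_{j=0}^{h(p)-1}3^j\Big)<2^{a(u)}3^{h(p)}.$$

Order the inner nodes of $P$ by depth. The two children of the $j$th inner node have depth at most $j$, so $\sum_p3^{h(p)}\le1+2\sum_{j=1}^{\ell}3^j\le3^{\ell+1}$. Hence each node of $T$ is the first argument of at most $(s+1)3^{\ell+1}$ calls.

Calls with different first arguments walk along disjoint paths of $T$. With sets stored as bit vectors, a call spends $O((\ell+1)n)$ time per node of its path, not counting recursive calls. One template thus takes $O(3^\ell(\ell+1)ns^2)$ time, and multiplying by (1) gives the stated bound. Templates are generated one at a time and the recursion depth is $O(\log s)$, so the space is polynomial. ∎

*Proof of Theorem 3.2.* Let $\mathrm{err}(x,X)$ be the number of examples in $X$ whose label differs from that of $x$. For DTRais$_=$, apply Lemma 3.3 with $c=\mathrm{err}$ and $\tau=t$. For DTRais$_\ge$, do so for every size in $[0,\ell]$. The time bounds grow at least geometrically with the size, so the last one dominates their sum. ∎

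The parameter $t$ cannot be dropped from Theorem 3.2, since both problems are W[1]-hard for $d+\ell$ (Harviainen et al., 2025a). By rounding the costs, we can drop it at an arbitrarily small loss in accuracy.

**Theorem 3.4.** *Let $\varepsilon\in(0,1]$, and let $t^*$ be the least number of errors of a raising of $T$ with exactly (respectively, at most) $\ell$ cuts. We can find such a raising with at most $(1+\varepsilon)t^*$ errors in $O\big((100d_T/\varepsilon)^\ell\cdot n^2s^2\big)$ time.*

*Proof.* As above, it suffices to treat exactly $\ell$ cuts. We first test whether $t^*=0$ by applying Lemma 3.3 with $c=\mathrm{err}$ and $\tau=0$. If $t^*>0$, let $r=\lceil1/\varepsilon\rceil$ and $m=\ell+1$. For $t=1,\dots,n$, apply Lemma 3.3 with
$$c(x,X)=\lfloor rm\cdot\mathrm{err}(x,X)/t\rfloor\qquad\text{and}\qquad\tau=rm,$$
and return the first raising found.

For $t=t^*$, an optimal raising has cost at most $rm$. The search therefore stops at some $t\le t^*$. A leaf of cost $j$ has fewer than $(j+1)t/(rm)$ errors. Summing over the $m$ leaves, the output has fewer than $(rm+m)t/(rm)\le(1+\varepsilon)t^*$ errors.

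For the running time, note that
$$\binom{\ell+rm}{\ell}=\frac1{r+1}\binom{(r+1)m}{m}\le \mathrm e^{m}(r+1)^{\ell}\le \mathrm e\,(3\mathrm e/\varepsilon)^\ell$$
and that $36\mathrm e<100$. ∎

## 4 Hardness Results for Subtree Raising

We first show that the base in Theorem 3.1 is optimal, even if the exponent $d_T$ is replaced by $d$.

**Theorem 4.1.** *Fix $D\ge2$ and $\varepsilon\in(0,1)$. Unless the SETH fails, neither DTRais$_=$ nor DTRais$_\ge$ can be solved in $(\beta(D)-\varepsilon)^d\cdot|I|^{O(1)}$ time on instances with domain size $D$.*

*Proof.* An algorithm for DTRais$_=$ solves DTRais$_\ge$ by trying all sizes, so we consider DTRais$_\ge$ with $k=0$.

**Outline:** The relevant raisings will correspond to boxes around the origin. The faces of a box encode a truth assignment, and the errors count the violated clauses. We group the variables as Lokshtanov et al. (2011) do, and we express conditions on faces by signed points as Backurs et al. (2016) do. A point cannot test two opposite faces at once, so we arrange that no clause depends on two opposite faces.

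Let $A=\lceil(D+1)/2\rceil$ and $B=\lfloor(D+1)/2\rfloor$. Then $A+B-1=D$ and $AB=\beta$, where $\beta=\beta(D)$. Choose an integer $g$ so large that $g\log\beta>2$ and
$$\gamma:=\frac{g\log(\beta-\varepsilon)}{g\log\beta-2}<1.$$
Let $\varphi$ be a $q$-CNF formula with $N$ variables and at most $CN$ clauses. Hidden constants below may depend on $D$, $\varepsilon$, $q$, and $C$.

**Construction:** *Features.* Put $\alpha^+=\lfloor g\log A\rfloor$, $\alpha^-=\lfloor g\log B\rfloor$, and $G=\lceil N/(\alpha^++\alpha^-)\rceil$. Partition the variables into $G$ *upper groups* of size at most $\alpha^+$ and $G$ *lower groups* of size at most $\alpha^-$. Groups may be empty.

An upper and a lower group *conflict* if some clause has a variable in each. There are at most $q^2CN$ conflicting pairs. The $G$ cyclic shifts partition all upper–lower pairs into perfect matchings, so one of these matchings contains at most $q^2CN/G=O(1)$ conflicting pairs.

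Give each non-conflicting pair of this matching a shared block of $g$ features. Give each remaining group a block of $g$ features of its own. All these features have the $D$ values $-(B-1),\dots,A-1$. Finally, add a binary feature $d^*$. Then
$$d\le gG+O(1)\le \frac{gN}{g\log\beta-2}+O(1).\tag{2}$$

*Boxes.* A *box* is a set of points of the form $\{e: -l_i\le e[i]\le r_i\text{ for all }i\ne d^*\}$, where $r_i\in[0,A-1]$ and $l_i\in[0,B-1]$. For each upper group, fix a surjection from $[0,A-1]^g$ onto its truth assignments and apply it to the numbers $r_i$ of its block. Do the same for each lower group with $[0,B-1]^g$ and the numbers $l_i$. Now every box encodes an assignment, and every assignment is encoded by some box.

*Examples.* Whether a given clause is violated depends on a set $J$ of at most $qg$ of the numbers $l_i$ and $r_i$. Groups that share a block do not conflict, so $J$ never contains both $l_i$ and $r_i$.

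We use brackets for indicators. The indicator of a violation is a sum of $O(1)$ products $\prod_{y\in J}[y=a_y]$. Substitute $[y=a]=[y\ge a]-[y\ge a+1]$, omitting the last term if $a$ is the largest possible value of $y$. We obtain a signed sum of $O(1)$ products $\prod_{y\in J}[y\ge a_y]$. Each such product indicates whether the box contains a certain point. The $i$th coordinate of that point is $a_y$ if $y=r_i\in J$, is $-a_y$ if $y=l_i\in J$, and is $0$ otherwise.

The origin lies in every box. Summing over the clauses, we thus obtain integers $c_0$ and $\omega(e)$, of total absolute value $O(N)$, such that every box $Z$ satisfies
$$\#\{\text{clauses violated by the assignment of }Z\}=c_0+\sum_{e\in Z,\ e\ne0}\omega(e).$$
Place $|\omega(e)|$ *clause examples* at each point $e\neq 0$, blue if $\omega(e)>0$ and red if $\omega(e)<0$. All of them have value $0$ in $d^*$.

Let $t$ be the number of red clause examples minus $c_0$. The classifier that answers red exactly inside $Z$ makes
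$$t+\#\{\text{clauses violated by the assignment of }Z\}\tag{3}$$
errors on the clause examples. If $t<0$, then $\varphi$ is unsatisfiable by (3), so assume $t\ge0$.

Let $W$ be $t+1$ plus the number of clause examples. As *padding*, add $W$ red examples at the origin. Also add $W$ blue examples at each point that has value $1$ in $d^*$ and at most one other nonzero coordinate.

*Tree.* The cuts of $T$ form a path, and each cut splits off some points to a blue leaf. For each feature $i\neq d^*$ in turn, we split off $e[i]\ge a$ for $a=A-1,\dots,1$, and then $e[i]\le-a$ for $a=B-1,\dots,1$. The last cut splits off $e[d^*]=1$, and its other child is a red leaf. Every leaf receives $W$ padding examples of its own label and none of the other label, so $T$ is reasonable.

**Correctness:** Only the last cut separates the origin from the unit vector of $d^*$. Since $W>t$, every solution retains this cut, and hence arises by deleting some of the other cuts together with their blue leaves. Such a raising classifies all padding correctly. On the clause examples, it answers red exactly inside a box, and every box occurs in this way. By (3), a solution exists if and only if $\varphi$ is satisfiable.

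**Lower bound:** The instance has polynomial size. By (2), the assumed algorithm decides $\varphi$ in $2^{\gamma N}N^{O(1)}$ time. The Sparsification Lemma with $\eta=(1-\gamma)/2$ then solves $q$-SAT in $2^{(1+\gamma)N/2}N^{O(1)}$ time. As $\gamma$ does not depend on $q$, this contradicts the SETH. ∎

Harviainen et al. (2025a) proved that DTRais$_\ge$ is FPT for $\ell+t+D+\delta_{\max}$ and left the case of DTRais$_=$ open. We show that the two problems differ here. We use duplicated subtrees, as in their example of non-monotonicity, together with a counting argument like the one of Marx (2005) for implication constraints.

**Theorem 4.2.** *DTRais$_=$ is W[1]-hard for $\ell$, even if $t=0$, $D=2$, and $\delta_{\max}\le4$.*

*Proof.* We reduce from Clique, which is W[1]-hard for the clique size $\kappa\ge2$. Let $M=\binom\kappa2$. We may assume that the graph has at least $\kappa$ vertices and at least $M$ edges.

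**Construction:** There are binary features $w_1,\dots,w_M$, a binary feature $x_v$ for each vertex $v$, and a binary feature $y_f$ for each edge $f$. We identify an example with the set of features in which it has value 1.

- The red examples are $\emptyset$, all sets $\{x_v\}$, and all sets $\{x_v,y_f\}$ with $v\in f$.
- The blue examples are all sets $\{w_j\}$, $\{x_v,w_j\}$, and $\{y_f,w_1\}$.

Thus $\delta_{\max}\le4$, and an example is blue if and only if it contains some $w_j$.

Let $R$ be the tree that tests $w_1,\dots,w_M$ along a path, sends value 1 to a blue leaf each time, and ends in a red leaf. It has $M+1$ leaves and classifies every example correctly.

The tree $T$ tests all features $x_v$ and then all features $y_f$ along a path. Value 1 in $x_v$ leads to a copy $R_v$ of $R$, and value 1 in $y_f$ leads to a blue *edge leaf*. The path ends in a further copy $R_0$ of $R$. The tree $T$ has no errors and no empty leaves, so it is reasonable. We set $t=0$ and choose $\ell$ such that a solution has
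$$\ell+1=(\kappa+1)(M+1)+M$$
leaves.

**Correctness:** Call the copies of $R$ and the edge leaves *blocks*. A raising *uses* a block if it retains one of its leaves. An example enters the first used block whose feature $x_v$ or $y_f$ it contains. If there is no such block, it enters the last used block.

$(\Rightarrow)$ Retain $R_0$ and the blocks of all vertices and edges of a $\kappa$-clique in full. This gives $\ell+1$ leaves. No red example enters an edge leaf, because the blocks of both endpoints come earlier. Hence there are no errors.

$(\Leftarrow)$ Consider a solution. If it uses $R_v$, then $\{x_v\}$ and all $\{x_v,w_j\}$ enter this block. Separating them requires every cut of $R_v$. The same holds for $R_0$ with $\emptyset$ and the sets $\{w_j\}$. So every used copy of $R$ contributes exactly $M+1$ leaves.

Suppose that $c$ copies and $m$ edge leaves are used. Then $c(M+1)+m=(\kappa+1)(M+1)+M$. Hence $m\equiv M\pmod{M+1}$, which gives $m\ge M\ge 1$ and $c\le\kappa+1$.

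The block $R_0$ is used, as otherwise $\emptyset$ would enter an edge leaf. So at most $\kappa$ blocks $R_v$ are used. If the leaf of $f$ is used and $v\in f$, then $R_v$ is used, as otherwise $\{x_v,y_f\}$ would enter that leaf. We have found at least $\binom\kappa2$ edges on at most $\kappa$ vertices, that is, a $\kappa$-clique. ∎

The remaining reductions are from Multicolored Independent Set. Its input is a graph with vertex classes $V_i=\{v_i^1,\dots,v_i^N\}$, $i\in[\kappa]$, whose edges join different classes. It asks for an independent set with one vertex in each class. The problem is W[1]-hard for $\kappa$ and, under the ETH, has no $f(\kappa)N^{o(\kappa)}$-time algorithm (Cygan et al., 2015).

We describe these reductions in terms of lists. Each feature is colored blue or red. A *rule* $x\le a$ has the color of its feature $x$ and *fires* on the examples $e$ with $e[x]\le a$. A *list* is a sequence of rules. It assigns to an example the color of the first rule that fires, and red if none fires. A *sublist* is obtained by deleting rules. A list is *increasing* if, for each feature, the thresholds strictly increase along the list.

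We write $\langle x=a,y=b,\dots\rangle$ for the example that has the specified values and, in all other features, a fixed value larger than every threshold. The next lemma adapts the padding of Harviainen et al. (2025a).

**Lemma 4.3.** *Given a list $L$, examples $E_0$, and $t\le|E_0|$, we can construct in polynomial time a tree $T$ and examples $E$ such that, for every $j$, the following are equivalent:*

1. *$T$ has a raising with $j$ cuts and at most $t$ errors on $E$.*
2. *$L$ has a sublist with $j-1$ rules and at most $t$ errors on $E_0$.*

*The construction adds one feature, and each added example specifies at most two values. If $L$ is increasing, then $T$ is reasonable.*

*Proof.* Append a rule $d^*\le1$ in a new blue feature $d^*$. Let $T$ be the path of the corresponding cuts. The left child of each cut is a leaf with the color of the rule, and the last right child is a red leaf. Add to $E_0$ exactly $W=|E_0|+t+1$ copies of each of the following examples:

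- the red example $\langle\rangle$ and the blue example $\langle d^*=1\rangle$;
- for each red rule $x\le a$ of $L$, the red example $\langle x=a\rangle$;
- for each blue rule $x\le a$ of $L$, the blue example $\langle x=a,d^*=1\rangle$.

A raising with at most $t$ errors separates $\langle\rangle$ from $\langle d^*=1\rangle$, so it retains the last cut. The raisings that retain the last cut correspond exactly to the sublists of $L$. Each of them agrees with its sublist on $E_0$ and classifies all added examples correctly. This proves the equivalence.

If $L$ is increasing, then the examples added for a rule reach the leaf of that rule in $T$. Thus every leaf receives $W>|E_0|$ added examples of its own label and none of the other label. ∎

We next show that the domain size is needed in the tractability of DTRais$_\ge$ for $\ell+t+D+\delta_{\max}$. As in Harviainen et al. (2025a), a vertex is encoded by two thresholds that move in opposite directions. The new step is to couple these thresholds with few cuts and no errors.

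**Theorem 4.4.** *DTRais$_=$ and DTRais$_\ge$ are W[1]-hard for $\ell$, even if $t=0$ and $\delta_{\max}\le7$. Under the ETH, they have no $f(\ell)\cdot|I|^{o(\ell)}$-time algorithm in this case.*

*Proof.* **Construction:** Each vertex $v_i^a$ has a red feature $\sigma_i^a$. Each class $i$ has blue features $x_i,y_i$ and red features $x_i',y_i'$. The list starts with all *selectors* $\sigma_i^a\le1$. For each $i$ and each $z\in\{x_i,y_i\}$, it continues with
$$z'\le1,\quad z\le1,\quad z'\le2,\quad z\le2,\quad\dots,\quad z'\le N,\quad z\le N.$$
This list is increasing.

Put $\sigma(x_i,a)=\sigma_i^a$ and $\sigma(y_i,a)=\sigma_i^{N+1-a}$. For each $i$ and each $z\in\{x_i,y_i\}$, we create

- the blue example $\langle z=1\rangle$ and the red example $\langle z=1,z'=1\rangle$, and
- for each $a\in[N]$, the red *guard* $g(z,a)=\langle z=a,\ z'=a+1,\ \sigma(z,a)=1\rangle$.

For each edge $\{v_i^a,v_j^b\}$, we create the blue *edge example*
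$$\langle x_i=a+1,\ y_i=N+2-a,\ x_j=b+1,\ y_j=N+2-b\rangle .$$
It has the following property, and the analogous one for class $j$:

$(*)$ The rule $x_i\le h$ fires on it if and only if $h>a$. The rule $y_i\le N+1-h$ fires on it if and only if $h<a$.

Apply Lemma 4.3 with $t=0$, and set $\ell=5\kappa+1$. Blue examples specify at most four values and red examples at most three, so $\delta_{\max}\le7$.

**Correctness:** $(\Rightarrow)$ Let $\{v_i^{a_i}:i\in[\kappa]\}$ be independent. For each $i$, keep the five rules
$$\sigma_i^{a_i}\le1,\quad x_i'\le a_i,\quad x_i\le a_i,\quad y_i'\le N+1-a_i,\quad y_i\le N+1-a_i.$$
Let $z\le h$ be a kept blue rule. The examples $\langle z=1\rangle$ and $\langle z=1,z'=1\rangle$ are classified correctly. Every guard $g(z,a)$ is classified red. Indeed, if $a<h$, then $z'\le h$ fires before $z\le h$. If $a=h$, then the kept selector fires. If $a>h$, then no kept blue rule fires.

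Every edge has an endpoint outside the independent set. By $(*)$, a kept blue rule fires on its example, and no red rule does. Hence the sublist has $5\kappa$ rules and no errors.

$(\Leftarrow)$ Consider a sublist with at most $5\kappa$ rules and no errors, and let $z\in\{x_i,y_i\}$. The example $\langle z=1\rangle$ forces some rule $z\le h$ to be kept. The example $\langle z=1,z'=1\rangle$ then forces a rule in $z'$. The rule $z\le h$ fires on $g(z,h)$, and all rules in $z'$ that fire on this guard come later. So the selector of $\sigma(z,h)$ is kept.

Each class therefore contributes at least five rules, and hence exactly five. In particular, it contributes a single selector, say that of $\sigma_i^{a_i}$. Its only blue rules are then $x_i\le a_i$ and $y_i\le N+1-a_i$. By $(*)$, the example of an edge $\{v_i^{a_i},v_j^{a_j}\}$ would be classified red. So the selected vertices are independent.

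**Lower bound:** The reduction takes polynomial time and $\ell=O(\kappa)$, which gives both statements. ∎

The same edge examples show that Theorem 3.2 has to use the reasonability of the input tree.

**Proposition 4.5.** *If the input tree need not be reasonable, then DTRais$_=$ and DTRais$_\ge$ are W[1]-hard for $d+\ell$, even if $t=0$.*

*Proof.* For each class $i$, take blue features $x_i,y_i$ and a red feature $u_i$. For $a=1,\dots,N$, list the rules $x_i\le a$, $u_i\le a$, and $y_i\le N+1-a$ in this order. Create the blue example $\langle y_i=1\rangle$, the red example $\langle y_i=1,u_i=1\rangle$, and the blue example $\langle u_i=1,x_i=1\rangle$. Add the edge examples from the proof of Theorem 4.4. Apply Lemma 4.3 with $t=0$ and set $\ell=3\kappa+1$, which equals $d$.

Given an independent set $\{v_i^{a_i}:i\in[\kappa]\}$, keeping the three rules for $a=a_i$ in each class causes no errors.

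Conversely, consider a sublist with at most $3\kappa$ rules and no errors. For each $i$, it contains a rule in $y_i$, an earlier rule in $u_i$, and a still earlier rule in $x_i$. It has no room for other rules. Its blue rules for class $i$ are thus $y_i\le N+1-a_i$ and $x_i\le h_i$ for some $h_i\le a_i$. By $(*)$, the vertices $v_i^{a_i}$ are independent. ∎

The last open case is $k+d+t$ for DTRais$_\ge$. We prove hardness for $k=0$, where the size of the raising is unrestricted and only the errors matter.

**Theorem 4.6.** *DTRais$_\ge$ is W[1]-hard for $d+t$, even if $k=0$ and $\delta_{\max}\le7$. Under the ETH, it has no $f(d+t)\cdot|I|^{o(d+t)}$-time algorithm in this case.*

*Proof.* **Outline:** Each class has $N$ rounds, and we select $v_i^a$ by accepting one error in round $a$. A late selection permits a large threshold in a feature $x_i$. The selection is passed on from round to round in such a way that an early selection permits a large final threshold in another feature $z_i$.

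**Construction:** *List.* Each class $i$ has blue features $x_i,z_i$ and a red feature $y_i$. For each $i$ and for $a=1,\dots,N$, we list the *main rules*
$$X_i(a),\quad Y_i(a,a),Y_i(a,a-1),\dots,Y_i(a,1),\quad Z_i(a,a),Z_i(a,a-1),\dots,Z_i(a,1).$$
The rules $X_i$, $Y_i$, and $Z_i$ use the features $x_i$, $y_i$, and $z_i$, respectively. The threshold of a main rule $\rho$ is its position $\mathrm{pos}(\rho)$ among all main rules.

There are two more features, one of each color. Let $c_\rho$ be the one whose color differs from that of $\rho$. Directly after $\rho$, we insert the *cleanup rule* $c_\rho\le\mathrm{pos}(\rho)$. The resulting list is increasing.

Each $Y$- or $Z$-rule $\rho$ has a *prerequisite* $\pi$, which is an earlier main rule of the opposite color. The *supporters* of $\rho$ are $\pi$ and all rules between $\pi$ and $\rho$ that use the feature of $\pi$. The $X$-rules have no prerequisite and no supporters.

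| Rule | Prerequisite | Supporters |
|---|---|---|
| $Y_i(a,a)$ | $X_i(a)$ | $X_i(a)$ |
| $Y_i(a,b)$ with $b<a$ | $Z_i(a-1,b)$ | $Z_i(a-1,b')$ with $b'\le b$ |
| $Z_i(a,b)$ | $Y_i(a,b)$ | $Y_i(a,b')$ with $b'\le b$ |

*Examples.* Set $t=\kappa$. Each main rule $\rho$ has a *guard*, whose label is the color opposite to that of $\rho$. The guard has value $\mathrm{pos}(\rho)$ in the feature of $\rho$ and in $c_\rho$. If $\rho$ has a prerequisite $\pi$, then the guard also has value $\mathrm{pos}(\pi)$ in the feature of $\pi$. It specifies no other values.

We take one copy of the guard of each $X$-rule, and $t+1$ copies of each of the following examples:

- the guards of all $Y$- and $Z$-rules;
- for each $i$, the blue example $\langle x_i=0\rangle$;
- for each edge $\{v_i^a,v_j^b\}$, the blue edge example
$$\langle x_i=\mathrm{pos}(X_i(a))+1,\ z_i=\mathrm{pos}(Z_i(N,a))+1,\ x_j=\mathrm{pos}(X_j(b))+1,\ z_j=\mathrm{pos}(Z_j(N,b))+1\rangle.$$

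Apply Lemma 4.3 and set $k=0$. Then $d=3\kappa+3$. As before, $\delta_{\max}\le7$.

**Correctness:** We use two observations.

**(O1)** The rules before $\rho$ that fire on the guard of $\rho$ are exactly the supporters of $\rho$. The supporters and the cleanup rule of $\rho$ have the color of the guard. Hence the guard is an error if $\rho$ is kept and none of its supporters is. If all cleanup rules are kept, then it is an error only in this case.

**(O2)** The rules that fire on the example of an edge $\{v_i^a,v_j^b\}$ are $X_i(h)$ for $h>a$, $Z_i(N,h)$ for $h<a$, and the analogous rules for $j$ and $b$. All of them are blue.

$(\Rightarrow)$ Let $\{v_i^{a_i}:i\in[\kappa]\}$ be independent. Keep all cleanup rules. For each $i$, also keep $X_i(a_i)$ and the rules $Y_i(a,a_i)$ and $Z_i(a,a_i)$ for all $a\ge a_i$.

The prerequisite of every kept $Y$- or $Z$-rule is kept. By (O1), the only misclassified guards are those of the $\kappa$ kept $X$-rules. The examples $\langle x_i=0\rangle$ are classified blue. Every edge has an endpoint $v_i^a$ with $a\ne a_i$, so by (O2) either $X_i(a_i)$ or $Z_i(N,a_i)$ fires on its example, and the example is classified blue. There are exactly $t$ errors.

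$(\Leftarrow)$ Consider a sublist with at most $t$ errors. Every example with $t+1$ copies is classified correctly. Because of $\langle x_i=0\rangle$, an $X$-rule is kept in each class. By (O1), each kept $X$-rule causes an error. Since $t=\kappa$, exactly one $X$-rule, say $X_i(a_i)$, is kept in class $i$.

We claim that $a_i\le b$ whenever $Y_i(a,b)$ or $Z_i(a,b)$ is kept, and use induction on the position of the rule. By (O1), one of its supporters is kept. For $Y_i(a,a)$, the only supporter is $X_i(a)$, so $a_i=a$. In all other cases, the supporter is an earlier $Y_i$- or $Z_i$-rule whose second argument $b'$ is at most $b$. Then $a_i\le b'\le b$.

Thus neither a rule $X_i(h)$ with $h>a_i$ nor a rule $Z_i(N,h)$ with $h<a_i$ is kept. By (O2), the example of an edge between two selected vertices would be classified red. So the vertices $v_i^{a_i}$ are independent.

**Lower bound:** The reduction takes polynomial time and $d+t=O(\kappa)$, which gives both statements. ∎

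We can now state the full classification. Each of $s$ and $n$ gives fixed-parameter tractability on its own, since $T$ has fewer than $2^{s+1}$ raisings. We therefore omit these two parameters.

**Theorem 4.7.** *Let $\Pi\subseteq\{k,\ell,t,d,d_T,D,\delta_{\max}\}$, and parameterize by the sum of the members of $\Pi$. Without loss of generality, let $\Pi$ contain $d_T$ and $\delta_{\max}$ whenever it contains $d$.*

1. *DTRais$_=$ is FPT if $\Pi$ includes $\{k,\ell\}$, $\{d_T,D\}$, $\{d_T,\ell,t\}$, or $\{d_T,k\}$, and it is W[1]-hard otherwise. It is in XP if $\Pi$ contains $\ell$, $d_T$, or $k$, and it is paraNP-hard otherwise.*
2. *DTRais$_\ge$ is FPT if $\Pi$ includes $\{k,\ell\}$, $\{d_T,D\}$, $\{d_T,\ell,t\}$, or $\{\ell,t,D,\delta_{\max}\}$, and it is W[1]-hard otherwise. It is in XP if $\Pi$ contains $\ell$, or $d_T$, or both $k$ and $t$, and it is paraNP-hard otherwise.*

*Proof.* We use the following results of Harviainen et al. (2025a, Sections 4 and 5).

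- (a) Both problems are FPT for $k+\ell$ and for $d_T+D$. DTRais$_=$ is FPT for $d_T+k$, and DTRais$_\ge$ is FPT for $\ell+t+D+\delta_{\max}$.
- (b) Both problems are in XP for $\ell$ and for $d_T$. DTRais$_=$ is in XP for $k$, and DTRais$_\ge$ is in XP for $k+t$.
- (c) Both problems are paraNP-hard for $t+D+\delta_{\max}$, and DTRais$_\ge$ is paraNP-hard for $k+D+\delta_{\max}$.
- (d) Both problems are W[1]-hard for each of $d+\ell$, $d+t$, $k+t+D+\delta_{\max}$, $\ell+D+\delta_{\max}$, and $\ell+t+D$.

The statements on XP and paraNP-hardness follow from (b) and (c). The FPT cases follow from (a) and Theorem 3.2. Now let $\Pi$ include none of the four sets listed for the problem at hand. It suffices to bound all members of $\Pi$ by a parameter for which the problem is W[1]-hard. Recall that $d_T,\delta_{\max}\le d$.

*DTRais$_=$.* If $d_T\in\Pi$, then $\Pi$ omits $D$, $k$, and one of $\ell$ and $t$. It is bounded by $d+\ell$ or $d+t$, and (d) applies. If $d_T\notin\Pi$, then $\Pi$ omits $d$ and one of $k$ and $\ell$. It is bounded by $k+t+D+\delta_{\max}$ or $\ell+t+D+\delta_{\max}$, and (d) or Theorem 4.2 applies.

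*DTRais$_\ge$.* First let $d_T\in\Pi$, so that $D\notin\Pi$. If $\ell\in\Pi$, then $\Pi$ omits $k$ and $t$ and is bounded by $d+\ell$, so (d) applies. If $\ell\notin\Pi$, then $\Pi$ is bounded by $k+d+t$, and Theorem 4.6 applies.

Now let $d_T\notin\Pi$, so that $d\notin\Pi$. If $\ell\notin\Pi$, then $\Pi$ is bounded by $k+t+D+\delta_{\max}$, and (d) applies. If $\ell\in\Pi$, then $\Pi$ omits $k$ and one of $t$, $\delta_{\max}$, and $D$. The first two cases are covered by (d), and the third by Theorem 4.4. ∎

## 5 Outlook

We determined the optimal exponential dependence on the number of features for every fixed domain size, assuming the SETH. We also gave exact and approximate algorithms that do not depend on the domain size, and we classified all combinations of the standard parameters for subtree raising.

Some quantitative questions remain. The dependence of Theorem 3.2 on $\ell$ is exponential, and we do not know whether a running time of $(\ell+t)^{O(d)}\cdot|I|^{O(1)}$ is possible. The instances in Theorem 4.1 allow many errors, so a base smaller than $\beta(D)$ might be achievable for $t=0$.

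We have not implemented the algorithms, and it would be interesting to see whether sharing work between templates makes Theorem 3.2 practical on continuous data. Finally, our domination argument needs costs that add up over the leaves of a single tree. Pruning ensembles under majority vote is likely to require different ideas.

## References

Backurs, A., Dikkala, N., and Tzamos, C. Tight hardness results for maximum weight rectangles. In *Proc. ICALP*, 2016. arXiv:1602.05837.

Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. *Parameterized Algorithms*. Springer, 2015.

Eiben, E., Ordyniak, S., Paesani, G., and Szeider, S. Learning small decision trees with large domain. In *Proc. IJCAI*, 2023.

Gahlawat, H. and Zehavi, M. Learning small decision trees with few outliers: A parameterized perspective. In *Proc. AAAI*, 2024. arXiv:2505.15648.

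Harviainen, J., Sommer, F., Sorge, M., and Szeider, S. Optimal decision tree pruning revisited: Algorithms and complexity. In *Proc. ICML*, PMLR 267:22177–22203, 2025a. arXiv:2503.03576.

Harviainen, J., Sommer, F., and Sorge, M. Improving decision trees through the lens of parameterized local search. arXiv:2510.12726, 2025b.

Impagliazzo, R. and Paturi, R. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

Jeavons, P. G. and Cooper, M. C. Tractable constraints on ordered domains. *Artificial Intelligence*, 79(2):327–339, 1995.

Kobourov, S. G., Löffler, M., Montecchiani, F., Pilipczuk, M., Rutter, I., Seidel, R., Sorge, M., and Wulms, J. The influence of dimensions on the complexity of computing decision trees. In *Proc. AAAI*, 2023. arXiv:2205.07756.

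Kumabe, S., Maehara, T., and Sin'ya, R. Linear pseudo-polynomial factor algorithm for automaton constrained tree knapsack problem. arXiv:1807.04942, 2018.

Lokshtanov, D., Marx, D., and Saurabh, S. Known algorithms on graphs of bounded treewidth are probably optimal. In *Proc. SODA*, 2011.

Marx, D. Parameterized complexity of constraint satisfaction problems. *Computational Complexity*, 14(2):153–183, 2005.

Ordyniak, S. and Szeider, S. Parameterized complexity of small decision tree learning. In *Proc. AAAI*, 2021.

Quinlan, J. R. *C4.5: Programs for Machine Learning*. Morgan Kaufmann, 1993.

Sleator, D. D. and Tarjan, R. E. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.
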